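# Short proofs for anisotropic deconvolution on the Laguerre basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the estimation of the density of $X$ from a sample of $Z=X+Y$, where $X$ and $Y$ are independent random vectors in $\mathbb R_+^d$ and the law of $Y$ is known. For the Laguerre projection estimator, Dussap obtained anisotropic convergence rates and an oracle inequality. We give short, self-contained proofs of both theorems. The rates come from Parseval's identity on one torus inside the polydisc. The oracle inequality comes from expanding a squared Euclidean norm one observation at a time. Neither Toeplitz operator theory, nor the Askey–Wainger estimates, nor Talagrand's inequality is used. A summability assumption on the noise disappears, and the threshold for the tuning constants becomes independent of $d$.

## 1 Introduction

### 1.1 Statistical model and earlier work

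The data are $Z_i=X_i+Y_i$ for $i=1,\dots,n$, with $n\ge2$. All the vectors $X_i,Y_i$ are independent and take values in $\mathbb R_+^d$. Each $X_i$ has the unknown density $f\in L^2$, and each $Y_i$ has the known density $g\in L^2$. We write $h=f*g$ for the density of $Z_i$.

In dimension one, Comte et al. [2017] used the Laguerre basis to turn this convolution into a triangular Toeplitz system, and bounded its inverse by factorizing the symbol. Mabon [2017] built an adaptive density estimator on this system. Comte and Genon-Catalot [2018] sharpened its variance bound by means of the estimates of Askey and Wainger [1965].

The multivariate theory is due to Dussap [2019], whose numbering we use for comparisons (the journal version is Dussap [2021]). It has two main results, and we know of no other proof of either.

The first, Theorem 2.14, gives convergence rates. Its proof computes a Toeplitz symbol on the torus, factorizes the corresponding operator, and imports a binomial estimate from Comte et al. [2017]. We keep the idea of removing the zero of the symbol, but then estimate the Taylor coefficients of its reciprocal directly, by the classical device of integrating at distance about $1/m$ from the boundary. The generating function we start from is also classical, see Weeks [1966] and, in several variables, Laverny et al. [2021].

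The second, Theorem 3.3, is an oracle inequality for a selection rule derived from Goldenshluger and Lepski [2011] and Chagny [2013]. Its proof uses the Askey–Wainger estimates, and applies Talagrand's inequality [Klein and Rio, 2005] in two separate regimes. We replace the former by a standard energy argument, and the latter by a single use of Lemma A.1, which is proved from $e^y\le1+y+y^2$. The final comparison of estimators is the usual one, shortened by working with coefficients.

The statement of Lemma A.1 is not new. Up to constants it follows from Talagrand's inequality, and related martingale bounds are given by Das et al. [2024] and Janz [2026]. Our proof combines two known ideas: bounding a radial function one step at a time, as in Pinelis [1994], and expanding the squared norm inside a ball of prescribed radius, as in the analysis of clipped gradient methods [Gorbunov et al., 2020].

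**Outline of the paper.** Section 2 presents the estimator and its rates, and Section 3 the oracle inequality. Section 4 contains the proofs, and Appendix A proves the concentration lemma.

### 1.2 Preliminary on Laguerre functions

For multi-indices we write $z^k=\prod_q z_q^{k_q}$ and $|k|=\sum_qk_q$. Inequalities and the minimum $\wedge$ act coordinatewise, and $\mathbf 1=(1,\dots,1)$. For $m\in(\mathbb N^*)^d$, let
$$I_m=\{k\in\mathbb N^d:k\le m-\mathbf 1\},\qquad D_m=\#I_m=m_1\cdots m_d.$$
The symbol $\|\cdot\|$ denotes the Euclidean or $L^2$ norm. The open unit disc is $\mathbb D$ and the unit circle is $\mathbb T$.

The Laguerre functions
$$\varphi_k(x)=\sqrt2\,e^{-x}\sum_{j=0}^k\binom kj\frac{(-2x)^j}{j!},\qquad k\in\mathbb N,$$
are an orthonormal basis of $L^2(\mathbb R_+)$. We use two further textbook facts [Abramowitz and Stegun, 1972, 22.14.12 and 22.6.15]:
$$|\varphi_k|\le\sqrt2,\qquad -(x\varphi_k')'+x\varphi_k=(2k+1)\varphi_k.\tag{1}$$
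For $k\in\mathbb N^d$, put $\varphi_k(x)=\prod_q\varphi_{k_q}(x_q)$, and let $\Phi_m(x)$ be the vector $(\varphi_k(x))_{k\in I_m}$.

## 2 Study of the estimator

### 2.1 Estimation procedure

Let $a_k,b_k,c_k$ be the Laguerre coefficients of $f,g,h$, and let $G(s)=\int e^{-s\cdot x}g(x)\,dx$. With $\tau(z)=\big(\frac{1+z_q}{1-z_q}\big)_{q\le d}$, define
$$B(z)=G(\tau(z))=\sum_{k\in\mathbb N^d}\beta_kz^k,\qquad z\in\mathbb D^d.$$
This function is holomorphic and bounded by $1$. By the Cauchy–Schwarz inequality,
$$0<\beta_0=G(\mathbf 1)\le2^{-d/2}\|g\|.\tag{2}$$

**Proposition 2.1.** *On $\mathbb D^d$, we have*
$$B(z)=2^{-d/2}(\mathbf 1-z)^{\mathbf 1}\sum_kb_kz^k\qquad\text{and}\qquad\sum_kc_kz^k=B(z)\sum_ka_kz^k.$$

Let $\theta_k$ be the Taylor coefficients of $1/B$ at the origin, and set $\beta_k=\theta_k=0$ for $k\notin\mathbb N^d$. The matrices
$$\mathbf G_m=[\beta_{\ell-k}]_{\ell,k\in I_m},\qquad\mathbf G_m^{-1}=[\theta_{\ell-k}]_{\ell,k\in I_m}$$
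are inverse to each other. By the first identity of Proposition 2.1, they are the hypermatrices of Dussap [2019]. We write $\rho_m$ for the spectral norm of $\mathbf G_m^{-1}$ and $\|\mathbf G_m^{-1}\|_F$ for its Frobenius norm.

The estimator of $f_m=\sum_{k\in I_m}a_k\varphi_k$ is
$$\hat f_m=\sum_{k\in I_m}\hat a_k\varphi_k,\qquad\hat a_k=\frac1n\sum_{i=1}^n\sum_{\ell\le k}\theta_{k-\ell}\,\varphi_\ell(Z_i).$$
The coefficient $\hat a_k$ does not depend on $m$, and $\mathbb E\hat a_k=a_k$ by the second identity. Hence
$$\Delta_m:=\|\hat f_m-f_m\|^2=\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|^2,\qquad\xi_i=\mathbf G_m^{-1}\big(\Phi_m(Z_i)-\mathbb E\Phi_m(Z_i)\big),\tag{3}$$
and $\|f-\hat f_m\|^2=\|f-f_m\|^2+\Delta_m$.

### 2.2 Non-asymptotic variance bounds

**Proposition 2.2.** *For every $m$ and every vector $u$, we have $\mathbb E\langle u,\xi_1\rangle^2\le\|h\|_\infty\rho_m^2\|u\|^2$. Moreover,*
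$$n\,\mathbb E\Delta_m\le\rho_m^2\,\mathbb E\|\Phi_m(Z_1)\|^2\ \wedge\ \|h\|_\infty\|\mathbf G_m^{-1}\|_F^2.$$

Note that $\|h\|_\infty\le\|f\|\,\|g\|$ and $\|h\|_\infty\le\|g\|_\infty$. The next bound is needed only in Section 3.

**Proposition 2.3.** *If $M(g):=\mathbb E\prod_q(Y_1^{(q)})^{-1/2}$ is finite, then for all $f$ and $m$,*
$$\mathbb E\|\Phi_m(Z_1)\|^2\le c(g)\sqrt{D_m},\tag{4}$$
*with $c(g)=8^{d/2}M(g)$.*

### 2.3 Convergence rates

**Definition 2.4.** Let $L>0$ and $s,r\in(0,\infty)^d$. The Sobolev–Laguerre ball $W^s(L)$ and the smooth Laguerre ball $S^r(L)$ consist of the densities $f\in L^2$ satisfying, respectively,
$$\max_{q\le d}\sum_ka_k^2\,k_q^{s_q}\le L,\qquad\sum_ka_k^2\,e^{r\cdot k}\le L.$$

**Remark 2.5.** The first condition is the property used in the bias bound (12) of Dussap [2019]. It holds on the balls with weights $\sum_qk_q^{s_q}$ or $\prod_q(k_q\vee1)^{s_q}$. Definition 2.8 of that preprint prints the weight $k^s$, which agrees with ours for $d=1$ but cannot be taken literally for $d\ge2$. Indeed, all densities $e^{-x_1}p(x_2,\dots,x_d)$ in $L^2$ would then belong to the ball. Their norms are unbounded while $\|f_m\|^2\le2^dD_m$, so the maximal risk would be infinite.

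The assumption on the noise is the following, where $i\mathbb R\cup\{\infty\}$ is viewed as a circle in the Riemann sphere.

**(H)** $G$ has no zero on $\{s:\Re s_q\ge0\text{ for all }q\}$. For some $\alpha\in(\mathbb N^*)^d$, the function $K_\alpha(s)=(\mathbf 1+s)^\alpha G(s)$ extends from $(i\mathbb R)^d$ to a continuous function without zeros on $(i\mathbb R\cup\{\infty\})^d$.

This follows from the assumptions of Proposition 2.10 in Dussap [2019], which also require $\beta\in\ell^1$.

**Proposition 2.6.** *Under (H), there is $C=C(g)$ such that $\|\mathbf G_m^{-1}\|_F^2\le Cm^{2\alpha}$ for all $m\in(\mathbb N^*)^d$.*

**Theorem 2.7** (Dussap [2019], Theorem 2.14). *Assume (H).*

1. *Let $\delta=\big(1+\sum_q2\alpha_q/s_q\big)^{-1}$. If $m_q\asymp n^{\delta/s_q}$ for every $q$, then*
$$\sup_{f\in W^s(L)}\mathbb E\|f-\hat f_m\|^2\le Cn^{-\delta}.$$
2. *If $m_q\asymp\log n$ and $m_q\ge(\log n)/r_q$ for every $q$, then*
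$$\sup_{f\in S^r(L)}\mathbb E\|f-\hat f_m\|^2\le C\,\frac{(\log n)^{2|\alpha|}}n.$$

*The constant $C$ depends only on $g$, $L$, $s$ or $r$, and the constants implicit in $\asymp$.*

In part 2 we have made explicit the lower bound on $m_q$, which the original bias estimate also needs.

## 3 Adaptive estimation

Fix $m^*$ with $D_{m^*}\le n$. The collection of models, assumed nonempty, is
$$\mathcal M_n=\{m\le m^*:D_m\rho_m^2\le n/\log n\}.$$
We work under three assumptions.

**(A1)** $g$ is bounded. We put $\gamma=\|g\|_\infty\vee1$.

**(A2)** $M(g)<\infty$.

**(A3)** For each $b>0$, there is $K(b)<\infty$ such that $\sum_{m\in\mathcal M_n}\rho_m^2e^{-b\sqrt{D_m}}\le K(b)$ for all $n$.

Let $c(g)$ be any constant for which (4) holds, such as that of Proposition 2.3 or that of Dussap [2019]. Define
$$V(m)=\frac{c(g)\sqrt{D_m}\,\rho_m^2}n\wedge\frac{\gamma\|\mathbf G_m^{-1}\|_F^2\log n}n.$$
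Since $\log n\ge1/2$, Proposition 2.2 gives $\mathbb E\Delta_m\le2V(m)$. Set $\kappa_0=6912$, a value we have not tried to optimize.

**Lemma 3.1.** *Under (A1)–(A3),*
$$\sum_{m\in\mathcal M_n}\mathbb E\Big(\Delta_m-\frac{\kappa_0}2V(m)\Big)_+\le\frac{C_0}n,\qquad C_0=\frac{\kappa_0\gamma}2\Big(K\big(2c(g)/\gamma\big)+2\Big)+2^{d+4}.$$

The selected model $\hat m$ minimizes $A(m)+\kappa_2V(m)$ over $\mathcal M_n$, where
$$A(m)=\max_{m'\in\mathcal M_n}\Big(\|\hat f_{m'}-\hat f_{m\wedge m'}\|^2-\kappa_1V(m')\Big)_+.$$

**Theorem 3.2** (Oracle inequality; Dussap [2019], Theorem 3.3). *Assume (A1)–(A3) and $\kappa_0\le\kappa_1\le\kappa_2$. Then*
$$\mathbb E\|f-\hat f_{\hat m}\|^2\le\min_{m\in\mathcal M_n}\Big(10\|f-f_m\|^2+2(\kappa_1+\kappa_2+2)V(m)\Big)+\frac{8C_0}n.$$

## 4 Proofs

### 4.1 Proofs of Section 2

*Proof of Proposition 2.1.* In one variable, with $s=\tau(z)$, termwise integration gives
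$$\int_0^\infty e^{-sx}\varphi_k(x)\,dx=\frac{\sqrt2}{s+1}\Big(\frac{s-1}{s+1}\Big)^k=\frac{1-z}{\sqrt2}\,z^k.$$
For $z\in\mathbb D^d$, the function $x\mapsto e^{-\tau(z)\cdot x}$ is in $L^2$. So the Laplace transform of any $\sum_ku_k\varphi_k\in L^2$, evaluated at $\tau(z)$, equals $2^{-d/2}(\mathbf 1-z)^{\mathbf 1}\sum_ku_kz^k$. For $g$, this is the first identity. The second follows because the Laplace transform of $h$ is the product of those of $f$ and $g$. ∎

*Proof of Proposition 2.2.* This is the computation of Mabon [2017] and Dussap [2019]. With $w=(\mathbf G_m^{-1})^{\mathsf T}u$, orthonormality gives
$$\mathbb E\langle u,\xi_1\rangle^2\le\int\langle w,\Phi_m\rangle^2\,h\le\|h\|_\infty\|w\|^2.$$
The first claim follows. Summing over the coordinate vectors $u$ bounds $n\mathbb E\Delta_m=\mathbb E\|\xi_1\|^2$ by $\|h\|_\infty\|\mathbf G_m^{-1}\|_F^2$. The bound $\mathbb E\|\xi_1\|^2\le\rho_m^2\mathbb E\|\Phi_m(Z_1)\|^2$ is immediate from (3). ∎

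*Proof of Proposition 2.3.* First let $d=1$, and take $u=\sum_{k<m}u_k\varphi_k$ with $\|u\|=1$. Integration by parts in (1) gives
$$\int_0^\infty t\,(u'^2+u^2)\,dt=\sum_{k<m}(2k+1)u_k^2\le2m.$$
Therefore, for $x>0$,
$$u(x)^2=-2\int_x^\infty uu'\le\frac2{\sqrt x}\,\|u\|\Big(\int_0^\infty t\,u'^2\,dt\Big)^{1/2}\le\sqrt{8m/x}.$$
The supremum of the left side over $u$ is $\|\Phi_m(x)\|^2$. In dimension $d$, taking products gives $\|\Phi_m(x)\|^2\le\prod_q\sqrt{8m_q/x_q}$. Since $Z_1\ge Y_1$, (4) follows. ∎

*Proof of Theorem 2.7.* On $W^s(L)$ we have $\|f\|^2\le a_0^2+dL\le2^d+dL$, and on $S^r(L)$ we have $\|f\|^2\le L$. So Propositions 2.2 and 2.6 give $\mathbb E\Delta_m\le Cm^{2\alpha}/n$, uniformly on either ball.

Every $k\notin I_m$ has $k_q\ge m_q$ for some $q$. Hence $\|f-f_m\|^2$ is at most $L\sum_qm_q^{-s_q}$ on $W^s(L)$, and at most $L\sum_qe^{-r_qm_q}$ on $S^r(L)$.

In part 1, both terms are $O(n^{-\delta})$, because $m^{2\alpha}\asymp n^{1-\delta}$. In part 2, the bias term is at most $dL/n$, and $m^{2\alpha}\asymp(\log n)^{2|\alpha|}$. ∎

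### 4.2 Proof of Proposition 2.6

By (H), the function $u=2^{-|\alpha|}K_\alpha\circ\tau$ is continuous on $\mathbb T^d$, and $\mu:=\min|u|>0$. We first show that
$$|B(z)|\ge\mu\prod_q|1-z_q|^{\alpha_q},\qquad z\in\mathbb D^d.\tag{5}$$

For almost every $\zeta\in\mathbb T^d$, we have $B(t\zeta)\to(\mathbf 1-\zeta)^\alpha u(\zeta)$ as $t\uparrow1$. Since $|B|\le1$, dominated convergence shows that the Fourier coefficients of $(\mathbf 1-\zeta)^\alpha u$ are the $\beta_k$. In particular, they vanish outside $\mathbb N^d$.

This last property passes from $(1-\zeta_q)\psi$ to $\psi$, for any continuous $\psi$. Indeed, let $e_q$ be the $q$-th coordinate vector. For $k\notin\mathbb N^d$ we get $\hat\psi(k)=\hat\psi(k-e_q)=\hat\psi(k-2e_q)=\cdots$, and this sequence tends to $0$.

So $\hat u$ vanishes outside $\mathbb N^d$, and the Poisson integral of $u$ is the holomorphic function $U(z)=\sum_{k\in\mathbb N^d}\hat u(k)z^k$. Comparing coefficients gives $(\mathbf 1-z)^\alpha U=B$, so $U$ has no zero in $\mathbb D^d$. As $u$ is continuous, $U(t\zeta)\to u(\zeta)$ uniformly. The maximum principle for $1/U$ on the polydiscs of radius $t\uparrow1$ now gives $|U|\ge\mu$, which is (5).

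Take $t_q=m_q/(m_q+1)$, so that $\prod_qt_q^{k_q}\ge e^{-d}$ for $k\in I_m$. Parseval's identity for $1/B$ on the torus with radii $t_q$, together with (5), gives
$$\sum_{k\in I_m}\theta_k^2\le\frac{e^{2d}}{\mu^2}\prod_q\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{|1-t_qe^{i\omega}|^{2\alpha_q}}\le\frac{e^{2d}}{\mu^2}\prod_q(m_q+1)^{2\alpha_q-1}.$$
The second inequality uses $|1-te^{i\omega}|\ge1-t$ and the fact that $|1-te^{i\omega}|^{-2}$ has mean $(1-t^2)^{-1}\le(1-t)^{-1}$.

Each of the $D_m$ rows of $\mathbf G_m^{-1}$ has squared norm at most $\sum_{k\in I_m}\theta_k^2$. Thus $\|\mathbf G_m^{-1}\|_F^2\le e^{2d}4^{|\alpha|}\mu^{-2}m^{2\alpha}$. ∎

### 4.3 Proofs of Section 3

*Proof of Lemma 3.1.* Fix $m\in\mathcal M_n$. By (1), the vectors in (3) satisfy $\|\xi_i\|^2\le4\cdot2^dD_m\rho_m^2$. In view of Proposition 2.2, Lemma A.1 applies for every $t\ge8V(m)$, with
$$M^2=2^{d+2}\,n/\log n,\qquad v=\gamma\rho_m^2.$$
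Since $\rho_m\ge\theta_0=1/\beta_0$ and $\|g\|^2\le\gamma$, inequality (2) gives $v\ge2^d$. Consequently,
$$\frac{n\sqrt t}{12M}\ge\Big(\frac{nt}{1728\,v}\cdot3\log n\Big)^{1/2}\ge\frac{nt}{1728\,v}\wedge3\log n.$$
As $\kappa_0=4\cdot1728$, we obtain
$$\mathbb P(\Delta_m\ge t)\le2e^{-4nt/(\kappa_0v)}+2n^{-3},\qquad t\ge8V(m).$$
Integrating over $t\ge\kappa_0V(m)/2$, and using $\Delta_m\le M^2$, we get
$$\mathbb E\Big(\Delta_m-\frac{\kappa_0}2V(m)\Big)_+\le\frac{\kappa_0\gamma}{2n}\,\rho_m^2\,e^{-2nV(m)/v}+\frac{2M^2}{n^3}.$$
Because $\|\mathbf G_m^{-1}\|_F\ge\rho_m$, the definition of $V$ gives
$$e^{-2nV(m)/v}\le e^{-2c(g)\sqrt{D_m}/\gamma}+n^{-2}.$$
Summing over $m$ gives the result, by (A3) and the bounds $\#\mathcal M_n\le n$, $\rho_m^2\le2n$ and $M^2\le2^{d+3}n$. ∎

*Proof of Theorem 3.2.* Let $R=\max_{m'\in\mathcal M_n}(\Delta_{m'}-\kappa_0V(m')/2)_+$, so that $\mathbb ER\le C_0/n$. Fix $m\in\mathcal M_n$. For every $m'\in\mathcal M_n$,
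$$\|\hat f_{m'}-\hat f_{m\wedge m'}\|^2=\sum_{k\in I_{m'}\setminus I_m}\hat a_k^2\le2\|f-f_m\|^2+2\Delta_{m'}.$$
As $\kappa_1\ge\kappa_0$, it follows that $A(m)\le2\|f-f_m\|^2+2R$.

The sets $I_{\hat m}\setminus I_m$ and $I_m\setminus I_{\hat m}$ are disjoint, so
$$\begin{aligned}\|\hat f_{\hat m}-\hat f_m\|^2&=\|\hat f_{\hat m}-\hat f_{m\wedge\hat m}\|^2+\|\hat f_m-\hat f_{m\wedge\hat m}\|^2\\&\le A(m)+\kappa_1V(\hat m)+A(\hat m)+\kappa_1V(m)\\&\le2A(m)+(\kappa_1+\kappa_2)V(m).\end{aligned}$$
The last line uses $\kappa_1\le\kappa_2$ and the minimality of $\hat m$. Hence
$$\|f-\hat f_{\hat m}\|^2\le2\|f-\hat f_m\|^2+2\|\hat f_{\hat m}-\hat f_m\|^2\le10\|f-f_m\|^2+2\Delta_m+2(\kappa_1+\kappa_2)V(m)+8R.$$
Take expectations and use $\mathbb E\Delta_m\le2V(m)$. ∎

## A Concentration of a Euclidean norm

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centred vectors in a Euclidean space, with average $\bar\xi$. Let $M,v>0$ be such that $\|\xi_1\|\le M$ and $\mathbb E\langle u,\xi_1\rangle^2\le v\|u\|^2$ for all $u$. Then, for every positive $t\ge4\,\mathbb E\|\bar\xi\|^2$,*
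$$\mathbb P\big(\|\bar\xi\|^2\ge t\big)\le2\exp\Big(-\Big[\frac{nt}{128\,v}\wedge\frac{n\sqrt t}{12M}\Big]\Big).$$

*Proof.* Put $r=n\sqrt t$ and $\sigma^2=\mathbb E\|\xi_1\|^2$, so that $n\sigma^2\le r^2/4$. We may assume $r\ge M$, since otherwise the bound exceeds $1$. Define
$$\lambda=\frac1{32nv}\wedge\frac1{3rM},\qquad F(x)=\exp\big(\lambda(\|x\|^2\wedge r^2)\big).$$
We claim that, for every $x$,
$$\mathbb EF(x+\xi_1)\le F(x)\exp\big(2\lambda\sigma^2+8\lambda^2r^2v\big).\tag{6}$$

If $\|x\|\ge r$, this holds because $F(x)$ is the maximum of $F$. If $\|x\|<r$, then $F(x+\xi_1)\le F(x)e^{\lambda W}$, where $W=2\langle x,\xi_1\rangle+\|\xi_1\|^2$. This variable satisfies
$$|\lambda W|\le3\lambda rM\le1,\qquad\mathbb EW=\sigma^2,\qquad\mathbb EW^2\le8r^2v+2M^2\sigma^2.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, and $2\lambda M^2\le1$, we get $\mathbb Ee^{\lambda W}\le1+2\lambda\sigma^2+8\lambda^2r^2v$. This proves (6).

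By independence, $n$ applications of (6) starting from $F(0)=1$ give
$$\mathbb EF(n\bar\xi)\le\exp\big(2\lambda n\sigma^2+8\lambda^2r^2nv\big)\le e^{3\lambda r^2/4}.$$
On the event $\{\|\bar\xi\|^2\ge t\}$ we have $F(n\bar\xi)=e^{\lambda r^2}$. By Markov's inequality this event has probability at most $e^{-\lambda r^2/4}$, and $\lambda r^2/4$ is the minimum in the statement. ∎

## References

- Milton Abramowitz and Irene A. Stegun. *Handbook of Mathematical Functions*. National Bureau of Standards, 1972.
- Richard Askey and Stephen Wainger. Mean convergence of expansions in Laguerre and Hermite series. *American Journal of Mathematics*, 87(3):695–708, 1965.
- Gaëlle Chagny. Warped bases for conditional density estimation. *Mathematical Methods of Statistics*, 22(4):253–282, 2013.
- Fabienne Comte and Valentine Genon-Catalot. Laguerre and Hermite bases for inverse problems. *Journal of the Korean Statistical Society*, 47(3):273–296, 2018.
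- Fabienne Comte, Charles-A. Cuenod, Marianna Pensky, and Yves Rozenholc. Laplace deconvolution on the basis of time domain data and its application to dynamic contrast-enhanced imaging. *Journal of the Royal Statistical Society, Series B*, 79(1):69–94, 2017.
- Aniket Das, Dheeraj Nagaraj, Soumyabrata Pal, Arun Sai Suggala, and Prateek Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135, 2024.
- Florian Dussap. Anisotropic multivariate deconvolution using projection on the Laguerre basis. Preprint hal-02400684v1, 2019.
- Florian Dussap. Anisotropic multivariate deconvolution using projection on the Laguerre basis. *Journal of Statistical Planning and Inference*, 215:23–46, 2021.
- Alexander Goldenshluger and Oleg Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *The Annals of Statistics*, 39(3):1608–1632, 2011.
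- Eduard Gorbunov, Marina Danilova, and Alexander Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *Advances in Neural Information Processing Systems*, 33, 2020.
- David Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
- Thierry Klein and Emmanuel Rio. Concentration around the mean for maxima of empirical processes. *The Annals of Probability*, 33(3):1060–1077, 2005.
- Oskar Laverny, Esterina Masiello, Véronique Maume-Deschamps, and Didier Rullière. Estimation of multivariate generalized gamma convolutions through Laguerre expansions. *Electronic Journal of Statistics*, 15(2):5158–5202, 2021.
- Gwennaëlle Mabon. Adaptive deconvolution on the non-negative real line. *Scandinavian Journal of Statistics*, 44(3):707–740, 2017.
- Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.
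- William T. Weeks. Numerical inversion of Laplace transforms using Laguerre functions. *Journal of the ACM*, 13(3):419–429, 1966.
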